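\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,dsfont}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\d{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\id}{\mathds{1}}
\newcommand{\ES}{\mathrm{ES}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
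\numberwithin{equation}{section}

\begin{document}
\title{Elicitability of multivariate tail risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the real line, a tail risk measure inherits elicitability, jointly with a quantile, from a generator that has a monotone score. This paper asks which notion of tail allows such a transfer for random vectors. We consider bounded densities on $\R^d$, $d\ge2$, with a logarithmic moment and a weak regularity property. The \emph{Newtonian tail} is the part of probability $1-p$ whose Newtonian potential is constant and maximal on the remaining body. The bodies are nested, have exact coverage, and recover the usual ellipsoids for elliptical laws. We prove that the associated set-valued quantile is elicitable. A risk measure of the Newtonian tail is elicitable jointly with this quantile if the bodies stay in a fixed bounded set and the generator has a strictly consistent score whose gradient is locally bounded and whose Laplacian is locally bounded above in the observation, uniformly in the forecast. This covers a vector-valued Expected Shortfall and tail expectiles of portfolios. Conversely, among all tail rules that are continuous under mixing and equivariant under isometries, only the Newtonian rule has an elicitable set-valued quantile. No affine equivariant rule in this class has one.

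\medskip\noindent
\textbf{Key-words}: Tail risk measures, elicitability, multivariate quantiles, Expected Shortfall, balayage

\medskip\noindent
\textbf{MSC Classification}: 91G70; 62H05; 62C05; 31B15
\end{abstract}

\section{Introduction}

Forecasts of Expected Shortfall (ES) can be compared by average scores because ES is elicitable jointly with Value-at-Risk (VaR); see \citet{FZ16}. \citet{FLWW} found the general principle behind this fact. A tail risk measure in the sense of \citet{LW21} is obtained by applying a functional, its generator, to the distribution beyond a quantile. If the generator has a strictly consistent score that increases strictly in the observation, then the tail risk measure and the quantile are jointly elicitable. The joint score weights the score of the generator by the forecast tail event and adds a correction term.

The risks of a bank or a financial system form a vector. There are many multivariate quantiles with which one could define its tail; see \citet{T75}, \citet{C96}, \citet{CM07} and \citet{CGHH17}. Scores are known for some set-valued functionals \citep{FFHR21}, among them level sets of prescribed height \citep{MTBL} and elliptical quantiles \citep{HS13}. For functionals of a multivariate tail, the known results point in the other direction. Under regularity conditions, \citet{FH24} showed that CoVaR and the marginal ES are not elicitable jointly with the VaR that defines their distress event. \citet{FLWW} attribute the failure of their construction for CoVaR to the bivariate observation. This raises the question whether any notion of multivariate tail supports their principle, and if so, which one.

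The answer comes from potential theory. Regard probability as mass, and choose the tail so that its gravitational potential is constant and maximal on the body. As in Newton's shell theorem, the tail then exerts no force on the body. We call it the \emph{Newtonian tail}. On the line, it consists of the two tails outside an equal-tailed interval.

We work with bounded densities on $\R^d$, $d\ge 2$, that have a logarithmic moment and satisfy the weak regularity condition in Section \ref{sec:notation}. There are three main results.
\begin{enumerate}[(i)]
\item Theorem \ref{thm:quantile} shows that the Newtonian quantile is elicitable. Its values are regions of exact coverage, with no parametric restriction on their shape.
\item Theorem \ref{thm:transfer} transfers elicitability from a generator to its tail risk measure. The correction term becomes a harmonic extension, and monotonicity becomes a one-sided bound on a Laplacian. For distributions whose bodies lie in a fixed bounded set, we obtain an elicitable multivariate analogue of (VaR, ES). The tails need not be bounded.
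\item Theorem \ref{thm:unique} shows that the choice of tail is forced. Among tail rules that are continuous under mixing and equivariant under isometries, only the Newtonian rule has an elicitable quantile. The quantile is set-valued here, as in \citet{FLWW}, and the score is only assumed to be integrable.
\end{enumerate}

The analytic objects that we use are classical. The Newtonian tail solves a constrained energy problem of the kind studied by \citet{R96} and \citet{DS97}. In the plane, its body is a droplet in the sense of \citet{HM13}. Closely related constructions are partial balayage \citep{GS94} and the filling scheme \citep{R71}, and one of our scores is the functional of \citet{MS85}. The comparison and regularity arguments in Appendix \ref{app:A} are standard for obstacle problems \citep{Caf98}. To our knowledge, the use of these objects to define and elicit tail risk measures is new, and so is the characterization.

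Section \ref{sec:2} contains the definitions, and Section \ref{sec:3} introduces the Newtonian tail. Sections \ref{sec:4} and \ref{sec:5} present the elicitability results and the characterization. Section \ref{sec:6} treats the body and one-sided tails, and Section \ref{sec:7} concludes. The longer proofs are in two appendices.

\section{Preliminaries}\label{sec:2}

\subsection{Notation}\label{sec:notation}

Fix $d\ge2$ and $p\in(0,1)$, and put $q=1-p$. We write $B(c,r)$ for an open ball and $\sigma_d$ for the area of the unit sphere. The terms ``null'' and ``a.e.'' refer to Lebesgue measure, and absolutely continuous measures are identified with their densities.

Let $\Sg$ be the space of finite signed Borel measures $\nu$ on $\R^d$ with $\int\log(2+|y|)\d|\nu|(y)<\infty$, and let $\Lb\subset\Sg$ consist of those with a bounded density. Let $\M$ be the set of probability distributions in $\Lb$ such that a.e.\ point has a neighborhood on which the density is either a.e.\ zero or a.e.\ bounded away from zero. For instance, $\M$ contains every bounded, positive and continuous density with a logarithmic moment.

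A \emph{region} is a nonempty bounded open set with a null boundary, and $\K$ is the set of regions. The class $\M$ is convex, contains the uniform distribution on each region, and is closed under conditioning on a region or on its complement.

\subsection{Tail rules, tail risk measures and elicitability}

A univariate tail distribution does not change when mass is moved around below the quantile. We take this property as the definition of a tail in $\R^d$.

\begin{definition}\label{def:rule}
Let $F\mapsto F_p$ be a map from $\M$ to $\M$. Its \emph{quantile} $Q_p(F)$ is the set of regions $K$ such that $F(K)=p$ and
$$
F'_p=F(\,\cdot\,|K^c)\quad\text{for every $F'\in\M$ that coincides with $F$ outside $K$.}
$$
The map is a \emph{$p$-tail rule} if every $Q_p(F)$ contains a region $K$ without holes, meaning that $\R^d\setminus\overline K$ is connected. A rule is \emph{equivariant} if it commutes with all isometries of $\R^d$. It is \emph{continuous} if $t\mapsto((1-t)F+tF')_p$ is weakly continuous on $[0,1]$ for all $F,F'\in\M$.
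\end{definition}

Two members of $Q_p(F)$ differ by a set of $F$-probability zero. For a positive density, the quantile region is therefore unique up to a null set. When $F$ has gaps, $Q_p(F)$ is larger, like the interval-valued quantile on the line.

Given a rule and a functional $\rho^*$ with values in a set $\A$, we call $\rho(F)=\rho^*(F_p)$ the \emph{tail risk measure} with \emph{generator} $\rho^*$. Set-valued generators are allowed, and points are identified with singletons.

\begin{definition}
Let $T$ map a class $\N$ of distributions to nonempty subsets of $\A$. Let $S\colon\A\times\R^d\to\R$ be such that each $S(x,\cdot)$ is integrable under each $F\in\N$. The score $S$ is \emph{$\N$-consistent} for $T$ if
$$
T(F)\subseteq\argmin_{x\in\A}\int S(x,y)\d F(y),\qquad F\in\N.
$$
It is \emph{strictly} $\N$-consistent if equality holds, and $T$ is then \emph{$\N$-elicitable}.
\end{definition}

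The forecasts for $Q_p$ range over $\K$, and $(Q_p,\rho)$ denotes the functional $F\mapsto Q_p(F)\times\rho(F)$. A score only needs to be specified for a.e.\ $y$.

\subsection{Potentials}

Let $\Gamma(y)=-(2\pi)^{-1}\log|y|$ if $d=2$, and $\Gamma(y)=|y|^{2-d}/((d-2)\sigma_d)$ if $d\ge3$. The potential of $\nu\in\Sg$ is $U^\nu=\Gamma*\nu$, so that $-\Delta U^\nu=\nu$. We use the following standard facts.
\begin{enumerate}[(P1)]
\item If $\nu\in\Lb$, then $U^\nu\in C^1\cap W^{2,2}_{\rm loc}$. Hence $\nu=0$ a.e.\ on each level set of $U^\nu$. As $|y|\to\infty$, we have $U^\nu(y)\to0$ if $d\ge3$, and $U^\nu(y)=(\nu(\R^2)+o(1))\Gamma(y)$ if $d=2$.
\item If $\mu\in\Sg$ and $\nu\in\Lb$, then $\int U^\mu\d\nu=\int U^\nu\d\mu$, and the double integral converges absolutely.
\item (Balayage.) If $K\in\K$ and $\psi\in\Sg$ is positive, there are a positive measure $\beta$ on $\overline K$ with the same mass as $\psi$ and a constant $b$ such that
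\begin{equation}\label{eq:bal}
u=U^\psi-U^\beta+b\quad\text{satisfies $u\ge0$ a.e.\ and $u=0$ a.e.\ on $K$.}
\end{equation}
\end{enumerate}
For (P3), see \citet[Chapter IV]{L72} and \citet[Section II.4]{ST97}. One keeps the part of $\psi$ on $\overline K$ and sweeps the rest onto $\overline K$. If $d\ge3$, sweeping loses mass, which we restore by adding a multiple of the equilibrium distribution of $\overline K$. The resulting map $\psi\mapsto(\beta,b)$ extends linearly to $\Sg$.

\section{The Newtonian tail}\label{sec:3}

For a nonzero positive $g\in\Lb$, put
$$
w_g=\max U^g-U^g,\qquad Z_g=\{w_g=0\}.
$$
By (P1), the maximum is attained, $Z_g$ is compact, and $g=0$ a.e.\ on $Z_g$. Moreover, $w_g\ge0$ and $\Delta w_g=g$.

\begin{definition}
Let $f\in\Lb$ be positive with mass greater than $q$. A \emph{$q$-shell} of $f$ is a density $g$ of mass $q$ such that $0\le g\le f$ and $g=f$ a.e.\ outside $Z_g$.
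\end{definition}

\begin{proposition}\label{prop:rule}
Every $F\in\M$ has exactly one $q$-shell $g$. The map $F\mapsto F_p=g/q$ is a continuous and equivariant $p$-tail rule. With $Z_p(F)=Z_g$, its quantile is
\begin{equation}\label{eq:Q}
Q_p(F)=\{K\in\K: K\subseteq Z_p(F),\ F(K)=p\},
\end{equation}
and this set contains $\interior Z_p(F)$. Moreover:
\begin{enumerate}[(i)]
\item $Z_p(F)$ increases with $p$, and the rule commutes with dilations.
\item $\|F_p-F'_p\|_{L^1}\le(2/q)\|F-F'\|_{L^1}$ for $F,F'\in\M$.
\item Suppose that the density of $F\in\M$ is a function of $(y-\mu)^\top\Sigma^{-1}(y-\mu)$, where $\Sigma$ is positive definite. Then every ellipsoid $\{(y-\mu)^\top\Sigma^{-1}(y-\mu)<r^2\}$ of probability $p$ belongs to $Q_p(F)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:A}. We call this rule the \emph{Newtonian rule} and $Z_p(F)$ the \emph{body} of $F$. It is the rule in use everywhere except in Section \ref{sec:5} and Appendix \ref{app:B}.

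\begin{example}
The definition can also be read in dimension one, with $\Gamma(y)=-|y|/2$. Then $Z_g$ is the set of medians of $g$. A $q$-shell thus has mass $q/2$ on each side of the body, which is an equal-tailed prediction interval.
\end{example}

\section{Elicitability results}\label{sec:4}

\subsection{Scores for the quantile and for tail risk measures}

For $\psi\in\Sg$ and $K\in\K$, take $u$ and $b$ from \eqref{eq:bal} and define
$$
S_\psi(K,y)=u(y)-qb .
$$

\begin{theorem}\label{thm:quantile}
Let $\psi\in\Sg$ be positive. Then $S_\psi$ is $\M$-consistent for $Q_p$. If $g$ is the $q$-shell of $F\in\M$, then
\begin{equation}\label{eq:min}
\min_{K\in\K}\int S_\psi(K,y)\d F(y)=-\int w_g\d\psi .
\end{equation}
If $\psi$ has full support, then $S_\psi$ is strictly $\M$-consistent.
\end{theorem}

\begin{proof}
Write $w=w_g$ and $Z=Z_g$. Since $\psi$ and $\beta$ have the same mass, (P2) gives
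$$
\int u\d g=\int U^g\d(\psi-\beta)+qb=\int w\d\beta-\int w\d\psi+qb .
$$
As $F=F|_Z+g$, we obtain
\begin{equation}\label{eq:identity}
\int S_\psi(K,y)\d F(y)=-\int w\d\psi+\int_Zu\d F+\int w\d\beta .
\end{equation}
The last two terms are nonnegative. If $K\in Q_p(F)$, both vanish, because $F(Z\setminus K)=0$ and $\overline K\subseteq Z$. This proves consistency and \eqref{eq:min}.

Now let $\psi$ have full support, and suppose that both terms vanish. Since $u=0$ a.e.\ on $K$, we have $\beta=\psi$ on $K$. The continuous function $w$ therefore vanishes on $K$, so $K\subseteq Z$. On each component of $\R^d\setminus\overline K$, the function $u$ is nonnegative and superharmonic. It is not identically zero there, since $-\Delta u=\psi$, and so it is strictly positive. Hence $F(Z\setminus\overline K)=0$, which gives $F(K)=p$. By \eqref{eq:Q}, $K\in Q_p(F)$.
\end{proof}

The same regions minimize all the scores $S_\psi$ with $\psi\ge0$. We may therefore let $\psi$ depend on a second forecast, and this leads to the transfer of elicitability.

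\begin{theorem}\label{thm:transfer}
Let $\Omega\subseteq\R^d$ be open, and let $\N\subseteq\M$ satisfy $Z_p(F)\subseteq\Omega$ for all $F\in\N$. Let $S^*$ be strictly consistent for $\rho^*$ on $\{F_p:F\in\N\}$. Suppose that for each $x\in\A$,
\begin{equation}\label{eq:rep}
S^*(x,\cdot)=a(x)+U^{\psi_x}\ \text{ a.e.\ on }\Omega,\qquad\text{where }\psi_x\in\Sg\text{ and }\psi_x(\R^d)=0 .
\end{equation}
Suppose further that there is $m\in\Sg$ such that every $m+\psi_x$ is positive with full support. Then $(Q_p,\rho)$ is $\N$-elicitable, with the strictly consistent score
\begin{equation}\label{eq:score}
S(K,x,y)=S^*(x,y)-U^{\psi_x}(y)-p\,a(x)+S_{m+\psi_x}(K,y).
\end{equation}
\end{theorem}

\begin{proof}
Fix $x$, and let $F\in\N$ have the shell $g$. The function $S^*(x,\cdot)-U^{\psi_x}-a(x)$ vanishes a.e.\ on the body, so it has the same integral under $F$ and under $g$. Also, $\int U^{\psi_x}\d g=-\int w_g\d\psi_x$, because $\psi_x$ has mass zero. The first three terms in \eqref{eq:score} thus have the expectation
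$$
q\int S^*(x,y)\d F_p(y)+\int w_g\d\psi_x .
$$
By Theorem \ref{thm:quantile}, the expectation of the last term is minimized exactly on $Q_p(F)$, with the value $-\int w_g\d(m+\psi_x)$. Consequently,
$$
\min_{K\in\K}\int S(K,x,y)\d F(y)=q\int S^*(x,y)\d F_p(y)-\int w_g\d m .
$$
The right-hand side is minimized in $x$ exactly on $\rho^*(F_p)=\rho(F)$.
\end{proof}

\begin{remark}
Let $K\subseteq\Omega$, let $(\beta_x,b_x)$ be the balayage pair of $\psi_x$, and put $\widehat S_K(x,\cdot)=U^{\beta_x}-b_x+a(x)$. This function agrees with $S^*(x,\cdot)$ a.e.\ on $K$. Outside $\overline K$ it is harmonic, with no net flux and with a limit at infinity. By linearity, \eqref{eq:score} reads
\begin{equation}\label{eq:harm}
S(K,x,y)=\id_{\{y\notin K\}}\big(S^*(x,y)-\widehat S_K(x,y)\big)+q\,\widehat S_K(x,\infty)+S_m(K,y).
\end{equation}
The score of \citet{FLWW} can be written as $\id_{\{y>v\}}(S^*(x,y)-S^*(x,v))+qS^*(x,v)$. Their correction extends $S^*$ beyond the threshold $v$ as a constant, and \eqref{eq:harm} extends it as a harmonic function.
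\end{remark}

For bounded $\Omega$, the assumptions of Theorem \ref{thm:transfer} are easy to verify.

\begin{lemma}\label{lem:suff}
Let $\overline\Omega$ be contained in an open ball $\Omega'$. Suppose that the functions $S^*(x,\cdot)$, $x\in\A$, have a common Lipschitz constant on $\Omega'$. Suppose also that there is a finite positive measure $m_0$ on $\Omega'$ such that, in the sense of distributions,
$$
\Delta_yS^*(x,\cdot)\le m_0\quad\text{on $\Omega'$ for all }x\in\A .
$$
Then there exist $a$, $\psi_x$ and $m$ as in Theorem \ref{thm:transfer}.
\end{lemma}

\begin{proof}
Fix $y_0\in\Omega'$ and $\chi\in C_c^\infty(\Omega')$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega$. Put $a(x)=S^*(x,y_0)$, $\varphi_x=\chi\cdot(S^*(x,\cdot)-a(x))$ and $\psi_x=-\Delta\varphi_x$. Positive distributions are measures, so $\psi_x$ is a compactly supported signed measure. It has mass zero, and $U^{\psi_x}=\varphi_x$ a.e. The product rule gives $\psi_x\ge-m_0-C\id_{\Omega'}$, where $C$ does not depend on $x$. Take $m=m_0+C\id_{\Omega'}+e^{-|y|}$.
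\end{proof}

\subsection{Special cases}

The mean vector generates the multivariate Expected Shortfall $\ES_p(F)=\int y\d F_p(y)$.

\begin{corollary}\label{cor:examples}
Let $\Omega$ be a bounded open set, and let $\rho^*$ be one of the following:
\begin{enumerate}[(i)]
\item the expectation of $h(Y)$, where $h\colon\R^d\to\R^k$ is of class $C^2$;
\item the $\tau$-expectile of a portfolio loss $h(Y)=\theta^\top Y$, where $\tau\in(0,1)$.
\end{enumerate}
Then $(Q_p,\rho)$ is elicitable on $\{F\in\M:Z_p(F)\subseteq\Omega,\ \int|h|\d F<\infty\}$. This applies in particular to $(Q_p,\ES_p)$. If $h$ in (i) has compact support, then $(Q_p,\rho)$ is elicitable on all of $\M$.
\end{corollary}

\begin{proof}
The function $\Phi(x)=(1+|x|^2)^{1/2}$ is strictly convex and has bounded first and second derivatives. By \citet{G11}, the following scores are strictly consistent in cases (i) and (ii), respectively, where $z=h(y)$:
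\begin{align*}
S^*(x,y)&=-\Phi(x)+\nabla\Phi(x)^\top(x-z),\\
S^*(x,y)&=|\id_{\{z\le x\}}-\tau|\,\big(\Phi(z)-\Phi(x)-\Phi'(x)(z-x)\big).
\end{align*}
Their derivatives in $z$ are bounded and Lipschitz, uniformly in $x$. Hence Lemma \ref{lem:suff} and Theorem \ref{thm:transfer} apply. For the last claim, use Theorem \ref{thm:transfer} with $\Omega=\R^d$, $\psi_x=\nabla\Phi(x)^\top\Delta h$ and $m=|\Delta h|+e^{-|y|}$.
\end{proof}

\begin{example}
For a ball $K=B(c,r)\subseteq\Omega$, the harmonic extension of $y$ is $c+r^d(y-c)/|y-c|^d$. The score \eqref{eq:harm} for $(Q_p,\ES_p)$ becomes
$$
-q\Phi(x)+\nabla\Phi(x)^\top\Big[q(x-c)-\Big(1-\frac{r^d}{|y-c|^d}\Big)_+(y-c)\Big]+S_m(K,y).
$$
It has the same structure as the scores of \citet{FZ16}.
\end{example}

\begin{example}
Let $\omega$ be the equilibrium distribution of $\overline K$, and let $V$ be the value of $U^\omega$ on $K$. Put $u=V-U^\omega\ge0$ and $S_\infty(K,y)=u(y)-qV$. The computation of \eqref{eq:identity} gives the expected score $-\max U^g+\int_Zu\d F+\int w\d\omega$. Thus $S_\infty$ is $\M$-consistent for $Q_p$. For $d=2$,
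$$
2\pi S_\infty(K,y)=g_K(y)+q\log\operatorname{cap}(\overline K),
$$
where $g_K$ is the Green function with pole at infinity. Up to normalization, its expectation is the functional of \citet{MS85}. In dimension one, $S_\infty$ is a multiple of the interval score \citep{GR07}.
\end{example}

\section{A characterization of the Newtonian tail}\label{sec:5}

Definition \ref{def:rule} makes no reference to potentials. Elicitability nevertheless singles out the Newtonian rule.

\begin{theorem}\label{thm:unique}
For a continuous and equivariant $p$-tail rule on $\M$, the following are equivalent.
\begin{enumerate}[(i)]
\item Its quantile $Q_p$ is $\M$-elicitable.
\item For every $h\in C_c^2(\R^d)$, the pair $(Q_p,\rho)$ with $\rho(F)=\int h\d F_p$ is $\M$-elicitable.
\item It is the Newtonian rule.
\end{enumerate}
\end{theorem}

Corollary \ref{cor:examples} shows that (iii) implies (ii), and taking $h=0$ shows that (ii) implies (i). The remaining implication is proved in Appendix \ref{app:B}. Its starting point is that the scores of two regions must tie whenever both regions are correct. Averaging these ties over rotations produces the kernel $\nabla\Gamma$, so the tail exerts no force on a quantile region. We then show that the potential has the same value on all components of the region, and finally that this value is its maximum.

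\begin{corollary}
No continuous $p$-tail rule that commutes with all invertible affine maps has an $\M$-elicitable quantile.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:unique}, it suffices to show that the Newtonian rule does not commute with $L=\operatorname{diag}(2,1,\dots,1)$. Let $H$ be uniform on $B(0,1)$, let $G_0$ be uniform on $O=\{1<|y|<2\}$, and let $\eta\in C_c^\infty(O)$. For small $\varepsilon>0$, the distribution $G=G_0+\varepsilon\Delta\eta$ is in $\M$, and its potential $U^{G_0}-\varepsilon\eta$ is maximal on $B(0,1)$. So $G$ is the Newtonian tail of $pH+qG$.

If the rule commuted with $L$, the image of $G$ would exert no force at the origin, that is, $\int(\nabla\Gamma)(Ly)\d G(y)=0$. The same equation holds for $G_0$ by symmetry. Since $\eta$ is arbitrary, $(\partial_1\Gamma)(Ly)$ would be harmonic on $O$. But its Laplacian is $3(\partial_1^3\Gamma)(Ly)$, which is not identically zero.
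\end{proof}

\begin{remark}\label{rem:selection}
Theorem \ref{thm:unique} concerns the whole set $Q_p(F)$, on a class that includes distributions with gaps. It does not exclude elicitable regions chosen from a parametric family, such as the ellipsoids of \citet{HS13}.
\end{remark}

\section{Results on the body and on one-sided tails}\label{sec:6}

Let $F^p=F(\,\cdot\,|Z_p(F))$ be the distribution on the Newtonian body, and put $\rho^p(F)=\rho^*(F^p)$. For these trimmed functionals, the sign condition is reversed.

\begin{theorem}\label{thm:body}
Let $\Omega$ and $\N$ be as in Theorem \ref{thm:transfer}. Let $S^*$ be strictly consistent for $\rho^*$ on $\{F^p:F\in\N\}$ and satisfy \eqref{eq:rep}. Suppose that there is $m\in\Sg$ such that every $m-\psi_x$ is positive with full support. Then
$$
S(K,x,y)=U^{\psi_x}(y)+p\,a(x)+S_{m-\psi_x}(K,y)
$$
is strictly $\N$-consistent for $(Q_p,\rho^p)$.
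\end{theorem}

\begin{proof}
For fixed $x$, Theorem \ref{thm:quantile} shows that the expected score is minimized exactly on $Q_p(F)$. The minimal value is
$$
\int U^{\psi_x}\d(F-g)+p\,a(x)-\int w_g\d m=p\int S^*(x,y)\d F^p(y)-\int w_g\d m ,
$$
and its minimizers in $x$ form the set $\rho^p(F)$.
\end{proof}

For bounded $\Omega$, we can apply Lemma \ref{lem:suff} to $-S^*$. Theorem \ref{thm:body} then covers all strictly consistent scores that are convex and uniformly Lipschitz in $y$. Examples are the trimmed mean vector, which is an analogue of Range Value-at-Risk, and portfolio quantiles under $F^p$.

\begin{example}
For a loss vector $Y$ in $[0,\infty)^d$ with distribution $F\in\M$, one may want a tail that consists of large losses. Let $\widetilde F$ be the law obtained by giving the coordinates independent, symmetric random signs. Consider
$$
F\mapsto\Big(Q_p(\widetilde F),\ \int(|y_1|,\dots,|y_d|)\d\widetilde F_p(y)\Big).
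$$
In dimension one, this is (VaR, ES) at level $p$. The Laplacian of $|y_i|$ is a fixed, locally finite measure, so Lemma \ref{lem:suff} applies to the first score in the proof of Corollary \ref{cor:examples}. Averaging \eqref{eq:score} over the $2^d$ sign changes of the observation elicits this pair, on any class with finite means for which the bodies $Z_p(\widetilde F)$ lie in a fixed bounded set.
\end{example}

\section{Concluding remarks}\label{sec:7}

Elicitability can be transferred from a generator to a tail risk measure in every dimension, under the conditions of Theorem \ref{thm:transfer}. Within the continuous and equivariant tail rules, the Newtonian rule is the only one that permits this.

We leave three questions open. First, our score for $(Q_p,\ES_p)$ requires the bodies to lie in a known bounded set, which may be arbitrarily large. We have not determined whether this restriction is necessary. Second, Lemma \ref{lem:suff} does not cover quantiles of a portfolio under $F_p$, because the pinball loss has a convex kink that moves with the forecast. Third, it would be interesting to know whether (ii) still implies (iii) in Theorem \ref{thm:unique} when $Q_p$ is replaced by a single-valued selection; compare Remark \ref{rem:selection}.

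\appendix
\section*{Appendices}

\section{Proofs in Section \ref{sec:3}}\label{app:A}

\begin{lemma}\label{lem:comp}
Let $v=a-U^\nu$, where $a\in\R$, $\nu\in\Lb$ and $\nu(\R^d)\le0$. If $\nu\ge0$ a.e.\ on $\{v>0\}$ and $v\le0$ at some point, then $v\le0$ everywhere.
\end{lemma}

\begin{proof}
The function $v_+$ is subharmonic on $\R^d$ and has a zero. If $d=2$, then $v_+=o(\log|y|)$ by (P1), so $v_+$ is constant by Liouville's theorem.

If $d\ge3$, then $v\to a$ at infinity. For $a\le0$, the maximum principle gives the claim. If $a>0$, then $v_+-v$ has compact support, so the positive measure $\Delta v_+$ has mass $\nu(\R^d)\le0$. Then $v_+$ is bounded and harmonic, hence equal to $a$. This contradicts the existence of a zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rule}]
\emph{Existence.} Let $f\in\Lb$ be positive with mass greater than $q$. We minimize the energy $\int U^g\d g$ over $g=\vartheta f$, where $0\le\vartheta\le1$ and $\int\vartheta\d f=q$. These $\vartheta$ form a weak* compact, metrizable subset of $L^\infty(f)$. The energy is weak* continuous on it, since $\Gamma(y-z)$ is $f\otimes f$-integrable. So there is a minimizer $g$.

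By the first-order condition, $g$ also minimizes $g'\mapsto\int U^g\d g'$ over the same set. Let $\lambda$ be the $g$-essential supremum of $U^g$. Then $g=0$ a.e.\ on $\{U^g>\lambda\}$ and $g=f$ a.e.\ on $\{U^g<\lambda\}$. The open set $\{U^g>\lambda\}$ is bounded by (P1), since $\lambda>0$ when $d\ge3$. On this set $U^g$ is harmonic with boundary value $\lambda$, so the set is empty. Hence $\lambda=\max U^g$, and $g$ is a $q$-shell.

\emph{Comparison.} Let $g$ be a $q$-shell of $f$ and $g'$ a $q'$-shell of $f'$, where $f\le f'$ and $0<q'\le q$. The function $v=w_{g'}-w_g$ is nonpositive on $Z_{g'}$. Outside $Z_{g'}$, we have $\Delta v=f'-g\ge0$. Lemma \ref{lem:comp} yields
$$
w_{g'}\le w_g,\qquad Z_g\subseteq Z_{g'} .
$$
This proves that shells are unique and that the bodies are nested. Uniqueness implies equivariance under isometries and dilations, because these change $\Gamma$ only by a positive factor or an additive constant. Thus (i) holds.

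If $q=q'$, then $g'-g=f'-f$ outside $Z_{g'}$ and $g'-g\le0$ on $Z_{g'}$. Since $g$ and $g'$ have equal mass, $\|g'-g\|_{L^1}\le2\|f'-f\|_{L^1}$. Comparing two densities with their pointwise maximum gives (ii), and hence continuity.

\emph{The boundary of the body is null.} Let $F\in\M$ have the density $f$ and the shell $g$, and write $w=w_g$ and $Z=Z_g$. Suppose that $\partial Z$ is not null. Then it contains a Lebesgue density point $z$ of $Z$ near which either $f=0$ or $f\ge\kappa>0$. In the first case, $w$ is harmonic and nonnegative near $z$ with $w(z)=0$. So $w$ vanishes near $z$, which contradicts $z\in\partial Z$.

In the second case, take a small $r$ and a point $z'$ near $z$ with $w(z')>0$. The function $w(y)-\kappa|y-z'|^2/(2d)$ is subharmonic on $\{w>0\}\cap B(z',r)$. It is positive at $z'$ and negative on $Z$, so it is positive somewhere on $\partial B(z',r)$. Letting $z'\to z$ gives $\sup_{B(z,r)}w\ge\kappa r^2/(2d)$. On the other hand, $g(B(z,t))=o(t^d)$, because $z$ is a density point of $Z$. The mean of $w$ on $\partial B(z,s)$ is therefore
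$$
\int_0^s\frac{g(B(z,t))}{\sigma_dt^{d-1}}\d t=o(s^2).
$$
As $w$ is nonnegative and subharmonic, its supremum on $B(z,r)$ is at most $2^d$ times its mean on $B(z,2r)$. This is $o(r^2)$, a contradiction.

\emph{The quantile.} Suppose that $K\in\K$, $K\subseteq Z$ and $F(K)=p$. Then $g=F|_{K^c}$, and $g$ is a $q$-shell of every $F'$ that coincides with $F$ outside $K$. So $K\in Q_p(F)$. Conversely, let $K\in Q_p(F)$, and replace $F|_K$ by a uniform density of mass $p$. The shell is still $g$, and the new density exceeds $g$ a.e.\ on $K$. The open set $K\setminus Z$ is therefore null, and so it is empty. This proves \eqref{eq:Q}.

Since $\partial Z$ is null, $N=\interior Z$ belongs to $Q_p(F)$. By the maximum principle, $\{w>0\}$ has no bounded component. It contains the complement of a ball, so it is connected. It is also a dense subset of $\R^d\setminus\overline N$. Hence $N$ has no holes.

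\emph{Elliptical laws.} Part (iii) is a form of Newton's theorem on ellipsoidal shells. Take $\mu=0$, let $E$ be the ellipsoid, and put $g=f\id_{E^c}$. For a unit vector $e$, the function $t\mapsto g(y+te)$ is symmetric about $t_e=-e^\top\Sigma^{-1}y/(e^\top\Sigma^{-1}e)$. Using polar coordinates and pairing $e$ with $-e$, we get
$$
\nabla U^g(y)=\frac1{2\sigma_d}\int_{|e|=1}e\int_0^{2t_e}g(y+te)\d t\d e .
$$
If $y\in E$, the segment of integration lies in $E$, so $U^g$ is constant on $E$. For every $y$, the formula gives $(\Sigma^{-1}y)^\top\nabla U^g(y)\le0$. Thus $U^g$ is nondecreasing along the curve $s\mapsto\exp(-s\Sigma^{-1})y$, which tends to the origin. Therefore $E\subseteq Z_g$, and $g$ is the $q$-shell of $F$.
\end{proof}

\section{Proofs in Section \ref{sec:5}}\label{app:B}

We prove that (i) implies (iii) in Theorem \ref{thm:unique}. Fix a continuous and equivariant $p$-tail rule and a strictly $\M$-consistent score $S$ for its quantile. Every positive element of $\Lb$ is dominated by a multiple of an element of $\M$, as one sees by adding a Gaussian density. Hence $S(K,\cdot)$ is integrable against every element of $\Lb$.

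For $K\in\K$, let $\M_K=\{H\in\M:H(K)=1\}$ and
$$
\C_K=\{G\in\M: G(K)=0\text{ and }(pH+qG)_p=G\text{ for all }H\in\M_K\}.
$$
Then $K\in Q_p(F)$ if and only if $F=pH+qG$ with $H\in\M_K$ and $G\in\C_K$. The sets $\C_K$ are equivariant under isometries, and
\begin{equation}\label{eq:anti}
\C_K\subseteq\C_{K'}\quad\text{whenever $K'\setminus K$ is null.}
\end{equation}

\begin{lemma}\label{lem:radial}
If $G\in\M$ is radial about $c$ and vanishes on $B=B(c,r)$, then $G\in\C_B$.
\end{lemma}

\begin{proof}
Let $F=pH+qG$ with $H$ uniform on $B$, and take $K\in Q_p(F)$ without holes. By equivariance, $F|_K=F-qF_p$ is radial. Let $\partial B(c,s)$ be the outermost sphere in its support. This sphere lies in $\overline K$, and so does $B(c,s)$, because $K$ has no holes. Thus $F|_K=F|_{B(c,s)}$. This measure has mass $p$, so $s\ge r$ and $F|_K=pH$. Hence $G\in\C_K$, and \eqref{eq:anti} applies.
\end{proof}

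We next normalize the score. Fix a ball $D$, and subtract $S(D,\cdot)$ from every $S(K,\cdot)$. In each application below, $D$ is chosen large enough to contain the given regions.

\begin{lemma}\label{lem:t}
For the regions $K\subseteq D$, there are constants $\gamma_K$ such that the functions $t_K=S(K,\cdot)+p\gamma_K$ have the following properties.
\begin{enumerate}[(a)]
\item We have $t_K=\gamma_K$ a.e.\ on $K$ and $t_K\ge\gamma_K$ a.e.\ on $D$. The integral of $t_K-\gamma_K$ over any ball in $D\setminus\overline K$ is positive.
\item We have $\int(t_K-t_{K'})\d G=0$ for $G\in\C_{K\cup K'}$. In particular, for each $c\in\R^d$, the mean of $t_K-t_{K'}$ on $\partial B(c,s)$ is zero for a.e.\ $s$ with $K\cup K'\subseteq B(c,s)$.
\item The function $\gamma(c,s)=\gamma_{B(c,s)}$ is strictly increasing in $s$. It equals the mean of $t_K$ on $\partial B(c,s)$ for a.e.\ $s$ with $K\subseteq B(c,s)\subseteq D$.
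\end{enumerate}
\end{lemma}

\begin{proof}
Fix $G\in\C_D$, which exists by Lemma \ref{lem:radial}. For $H\in\M_K$, both $K$ and $D$ are optimal under $pH+qG$. Hence
$$
p\int S(K,\cdot)\d H+q\int S(K,\cdot)\d G=0 .
$$
Taking $H$ uniform on small balls shows that $S(K,\cdot)$ is a.e.\ constant on $K$. Call the constant $q\gamma_K$. If instead $H$ is uniform on a ball in $D\setminus\overline K$, then $D$ is optimal and $K$ is not, so the left-hand side is positive. This proves (a).

For any $G\in\M$ and $H\in\M_K$, we now have
\begin{equation}\label{eq:t}
\int S(K,\cdot)\d(pH+qG)=q\int t_K\d G .
\end{equation}
If $G\in\C_{K\cup K'}$ and $H\in\M_K$, both $K$ and $K\cup K'$ are optimal. So $\int t_K\d G=\int t_{K\cup K'}\d G$, and the same holds for $K'$. Together with Lemma \ref{lem:radial}, this gives (b).

For (c), let $K\subseteq B(c,s)$ and $B(c,s')\subseteq D$ with $s<s'$. Let $G$ be uniform on the annulus between the two balls. Then
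$$
\gamma(c,s)<\int t_{B(c,s)}\d G=\int t_K\d G\le\int t_{B(c,s')}\d G=\gamma(c,s').
$$
Here we used (a), then (b), and then \eqref{eq:t} with the optimality of $K$. A monotone function is continuous a.e., so letting $s'\downarrow s$ proves (c).
\end{proof}

\begin{lemma}\label{lem:force}
If $K\in\K$ and $G\in\C_K$, then $\nabla U^G=0$ on $\overline K$.
\end{lemma}

\begin{proof}
By \eqref{eq:anti} and (P1), it suffices to treat $G\in\C_{B_0}$ for a ball $B_0=B(c_0,18\delta)\subseteq D$. Put $B_1=B(c_0,6\delta)$. For balls $K,K'\subseteq B_1$ and $c\in B_1$, let $u=t_K-t_{K'}$ and
$$
J(c)=-\int u(y)\nabla\chi(y-c)\d y .
$$
Here $\chi\in C_c^\infty$ is radial, and $\chi(\cdot-c)=1$ on an open ball about $c$ that contains $\overline{K\cup K'}$.

The vector $J(c)$ does not depend on $\chi$. Indeed, if $\widetilde\chi$ is another choice, Lemma \ref{lem:t}(b) gives $\int u(y)(\chi-\widetilde\chi)(y-c')\d y=0$ for all $c'$ near $c$, and we can differentiate in $c'$. It follows that $J$ is continuous. Varying the radial profile of $\chi$ shows that
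\begin{equation}\label{eq:dipole}
\int_{\partial B(c,s)}u\,n=J(c)\quad\text{for a.e.\ $s$ with }K\cup K'\subseteq B(c,s),
\end{equation}
where $n$ is the outer unit normal and the integral is taken with respect to surface measure.

\emph{We claim that $J(c)\ne0$ for some choice of $K$, $K'$ and $c$.} Suppose otherwise. Take $K=B(c_0,\delta)$, $|c-c_0|<\delta$, and $K'=B(c,s')$ with $s'$ rational. For a.e.\ $s\in(2\delta,4\delta)$ and all rational $s'\in(0,s)$, equation \eqref{eq:dipole} and Lemma \ref{lem:t}(a),(c) give
$$
\Big|\int_{\partial B(c,s)}t_K\,n\Big|=\Big|\int_{\partial B(c,s)}(t_{K'}-\gamma_{K'})\,n\Big|\le\sigma_ds^{d-1}\big(\gamma(c,s)-\gamma(c,s')\big).
$$
Letting $s'\uparrow s$ shows that the left-hand side vanishes for a.e.\ such $s$. Now let $\chi$ be smooth, radial and nonincreasing, equal to one on $B(0,3\delta)$, and supported in $B(0,4\delta)$. We have shown that $\int t_K(y)\nabla\chi(y-c)\d y=0$ for all $c$ near $c_0$. Take the divergence at $c_0$ and integrate by parts in the radius. Writing $\chi'$ for the radial derivative, we obtain
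$$
0=\int t_K(y)\Delta\chi(y-c_0)\d y=-\sigma_d\int s^{d-1}\chi'(s)\,\gamma(c_0,\mathrm ds).
$$
The right-hand side is positive, since $\gamma(c_0,\cdot)$ is strictly increasing. This contradiction proves the claim.

Fix $K$ and $K'$ for which $J\neq0$ on a nonempty open subset of $B_1$, and let $c$ lie in that subset. We have $B_1\subseteq B(c,12\delta)\subseteq B_0$. By equivariance, the image of $G$ under any orthogonal map about $c$ belongs to $\C_{B(c,12\delta)}$. Lemma \ref{lem:t}(b) gives
\begin{equation}\label{eq:rot}
\int u(c+R(y-c))\d G(y)=0,\qquad R\in O(d).
\end{equation}
Let $\Psi(z)=\int u(c+Rz)R^\top J(c)\d R$, where we integrate with respect to the Haar probability measure. We have $\Psi(Rz)=R\Psi(z)$, so $\Psi(z)$ is parallel to $z$. Its radial component is given by \eqref{eq:dipole}, and we find
$$
\Psi(z)=\frac{|J(c)|^2z}{\sigma_d|z|^d}=-|J(c)|^2\nabla\Gamma(z)\quad\text{for a.e.\ $z$ with }|z|>12\delta .
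$$
Multiply \eqref{eq:rot} by $R^\top J(c)$ and integrate over $R$. Fubini's theorem applies because the rotational average of $G$ is in $\Lb$. The result is $\nabla U^G(c)=0$. This holds on an open subset of $B_0$, and $U^G$ is harmonic on $B_0$. Hence it holds on all of $B_0$.
\end{proof}

\begin{lemma}\label{lem:harmonic}
If the regions $K,K'\subseteq D$ lie in a ball $B$, then $t_K-t_{K'}$ agrees a.e.\ with a harmonic function outside $\overline B$.
\end{lemma}

\begin{proof}
Choose coordinates so that $B$ is centered at the origin, and let $\eta\in C_c^\infty(\R^d\setminus\overline B)$. Let $H$ be uniform on $B$. Let $G_0$ be uniform on $B'\setminus B$, where $B'$ is a larger concentric ball containing $\supp\eta$. Put $G_\varepsilon=G_0+\varepsilon\Delta\eta$ and $F_\varepsilon=pH+qG_\varepsilon$. We show that $G_\varepsilon\in\C_B$ for small $\varepsilon\ge0$. Lemma \ref{lem:t}(b) then gives $\int(t_K-t_{K'})\Delta\eta=0$, and Weyl's lemma completes the proof.

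Let $K_\varepsilon\in Q_p(F_\varepsilon)$, and let $T_\varepsilon=(F_\varepsilon)_p$. By continuity of the rule and Lemma \ref{lem:radial}, $T_\varepsilon\to G_0$ weakly. These densities are uniformly bounded and have a common compact support, so $\nabla U^{T_\varepsilon}\to\nabla U^{G_0}$ locally uniformly. The limit has no zero outside $\overline B$. By Lemma \ref{lem:force}, $\overline{K_\varepsilon}$ is disjoint from $\supp\eta$ for small $\varepsilon$. Fix such an $\varepsilon$, and put $h=F_\varepsilon|_{K_\varepsilon}=F_0|_{K_\varepsilon}$. Since $U^h=U^{F_0}-q\varepsilon\eta-qU^{T_\varepsilon}$, we have
\begin{equation}\label{eq:grad}
\nabla U^h=\nabla U^{F_0}\quad\text{on }\overline{K_\varepsilon}.
\end{equation}

Consider the continuous function $(y_i\partial_j-y_j\partial_i)U^h$. It vanishes on $\overline{K_\varepsilon}$ by \eqref{eq:grad}, because $F_0$ is radial. It is harmonic elsewhere and tends to zero at infinity. By the maximum principle it is zero, so $h$ is radial.

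Let $\partial B(0,s)$ be the outermost sphere in $\supp h$. By \eqref{eq:grad} and the divergence theorem, the positive measure $F_0-h$ has no mass in $B(0,s)$. Thus $h=F_0|_{B(0,s)}$, and $h=pH$ because $h$ has mass $p$. It follows that $G_\varepsilon=T_\varepsilon\in\C_{K_\varepsilon}$ and that $B\setminus K_\varepsilon$ is null. By \eqref{eq:anti}, $G_\varepsilon\in\C_B$.
\end{proof}

\begin{lemma}\label{lem:level}
If $K\in\K$ and $G\in\C_K$, then $U^G$ is constant on $K$.
\end{lemma}

\begin{proof}
Let $c_1\ne c_2$ be points of $K\subseteq D$. Choose $r_0$ such that the closed balls of radius $r_0$ about $c_1$ and $c_2$ are disjoint subsets of $K$. For $0<s_i<r_i<r_0$, put
$$
B_i=B(c_i,s_i),\qquad N_i=B(c_i,r_i),\qquad u=t_{B_1}-t_{B_2}.
$$

The function $u$ has a harmonic version outside $\overline{B_1\cup B_2}$. To see this near a point $y$, join $c_1$ to $c_2$ by a path in $D\setminus\{y\}$, which is possible since $d\ge2$. Choose small balls along the path, the first in $B_1$ and the last in $B_2$, such that any two consecutive ones lie in a ball whose closure avoids $y$. Write $u$ as a telescoping sum and apply Lemma \ref{lem:harmonic} to each term.

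Let $\zeta$ be smooth, equal to zero near $\overline{B_1\cup B_2}$, and equal to one outside a compact subset of $N_1\cup N_2$. Then $\nu=-\Delta(\zeta u)$ belongs to $C_c^\infty(N_1\cup N_2)$, and $h=\zeta u-U^\nu$ is harmonic on $\R^d$. The mean of $u$ on a large sphere $\partial B(c,s)$ is $h(c)+\nu(\R^d)\Gamma(se_1)$, where $e_1$ is a unit vector. This mean is zero by Lemma \ref{lem:t}(b), so $h=0$ and $\nu(\R^d)=0$.

Put $\kappa=\nu(N_2)=-\nu(N_1)$. Up to sign, $\kappa$ is the flux of $\nabla u$ around $B_2$, so it does not depend on $r_1$, $r_2$ or $\zeta$. Suppose that $\mu\in\Sg$ vanishes on $N_1\cup N_2$ and that $U^\mu$ equals a constant $\lambda_i$ on $N_i$. Then (P2) gives
\begin{equation}\label{eq:kappa}
\int u\d\mu=\int U^\mu\d\nu=\kappa(\lambda_2-\lambda_1).
\end{equation}
By Lemma \ref{lem:force}, this applies to $\mu=G$. By Lemma \ref{lem:t}(b), it gives $\kappa(U^G(c_2)-U^G(c_1))=0$. It remains to choose $s_1$ and $s_2$ such that $\kappa\ne0$.

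Write $v_i=t_{B_i}-\gamma_{B_i}$. Let $s_1$ be a continuity point of $\gamma(c_1,\cdot)$, and let $\alpha(s)$ be the mean of $v_1$ on $\partial B(c_2,s)$. By Lemma \ref{lem:t}(a), $\alpha>0$ on a subset of $(0,r_0)$ of positive measure. Choose $s_2$ in this subset, such that it is a Lebesgue point of $\alpha$ and a continuity point of $\gamma(c_2,\cdot)$.

We use the classical condenser formed by two disjoint balls. There are probability measures $\mu_i$ on $\partial N_i$ such that $U^{\mu_2-\mu_1}$ is constant on each $N_i$. They are obtained from the normal derivatives of the exterior harmonic function that is bounded, has no net flux at infinity, and takes the values $0$ on $\partial N_1$ and $1$ on $\partial N_2$. By Hopf's lemma and continuous dependence on the radii, their densities relative to the uniform distributions lie in an interval $[1/C,C]$ for all $(r_1,r_2)$ near $(s_1,s_2)$.

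For a.e.\ such $r_1$ and $r_2$, the function $u$ agrees with its harmonic version, and $v_1,v_2\ge0$, a.e.\ on both spheres. Since $u-(v_1-v_2)$ is constant, Lemma \ref{lem:t}(c) yields
\begin{align*}
\int u\d(\mu_2-\mu_1)&=\int v_1\d\mu_2+\int v_2\d\mu_1-\sum_{i=1}^2\int v_i\d\mu_i\\
&\ge\frac{\alpha(r_2)}C-C\sum_{i=1}^2\big(\gamma(c_i,r_i)-\gamma(c_i,s_i)\big).
\end{align*}
We can let $r_i\downarrow s_i$ through such radii while keeping $\alpha(r_2)\ge\alpha(s_2)/2$. The right-hand side is then eventually positive. By \eqref{eq:kappa}, $\kappa\ne0$.
\end{proof}

\begin{proof}[Proof that (i) implies (iii) in Theorem \ref{thm:unique}]
Let $F\in\M$ have the $q$-shell $g$, and put $N=\interior Z_g$. By Proposition \ref{prop:rule}, $N$ is a region and $g=F|_{N^c}$. Let $G_0$ be uniform on an annulus whose inner ball contains $N$. For $t\in[0,1]$, put
$$
g^t=(1-t)qG_0+tg,\qquad F^{(t)}=F|_N+g^t,\qquad h^t=q\,(F^{(t)})_p ,
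$$
where the last tail is taken under the given rule. Then $F^{(1)}=F$. By Lemma \ref{lem:radial} and \eqref{eq:anti}, $h^0=qG_0$. Both $U^{G_0}$ and $U^g$ are maximal on $N$, so $w_{g^t}=0$ on $N$.

Take $K\in Q_p(F^{(t)})$. By Lemma \ref{lem:level}, there is a constant $\lambda$ such that $v=\lambda-U^{h^t}$ vanishes on $K$. The difference $v-w_{g^t}$ is nonpositive on $K$. Its Laplacian $h^t-g^t$ has mass zero and is nonnegative outside $K$, where $h^t=F^{(t)}$. Lemma \ref{lem:comp} gives $v\le w_{g^t}$, and hence $v\le0$ on $N$.

Let $O$ be a component of $N$. If $O$ meets $K$, the subharmonic function $v$ attains its maximum in $O$. It then vanishes on $O$, and so does $h^t=\Delta v$. If $O$ does not meet $K$, then $h^t=F$ on $O$. For $\varphi\in C_c(O)$, the function $t\mapsto\int\varphi\d h^t$ therefore takes at most two values. It is continuous and vanishes at $t=0$, so it vanishes at $t=1$.

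Thus $h^1(N)=0$. Since $h^1\le F$ and $h^1$ has mass $q$, we conclude that $h^1=F|_{N^c}=g$. The given rule is the Newtonian rule.
\end{proof}

\end{document}
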